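# On Necessary and Sufficient Conditions for the Minimality of Exhausters

Claude

*Autonomous unpublished manuscript*

A necessary and sufficient condition for the minimality of an exhauster in $R^n$ is given. Roshchina's sufficient condition for the minimality of a set with more than one point is shown to be necessary in every finite exhauster when $n\le 3$, and in every finite exhauster of semialgebraic sets for all $n$. It can fail in a minimal exhauster of three sets in $R^4$, and in an infinite minimal exhauster in $R^2$.

## 1. Introduction

Exhausters, introduced by Demyanov [4], describe a positively homogeneous (p.h.) function $h:R^n\to R$ by means of convex sets. For a nonempty compact convex set $C$ put

$$\sigma_C(g)=\max_{v\in C}(v,g),\qquad F_C(g)=\{v\in C\mid (v,g)=\sigma_C(g)\}.$$

A family $E^*$ of such sets is an *upper exhauster* of $h$, and a family $E_*$ is a *lower exhauster* of $h$, if, respectively,

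$$h(g)=\inf_{C\in E^*}\sigma_C(g),\qquad h(g)=\sup_{C\in E_*}\min_{v\in C}(v,g)\qquad\forall g\in R^n .$$

One function has many exhausters, so it is natural to ask when an exhauster cannot be made smaller. This problem was studied by Roshchina [11, 12]. Let $C\in E^*$. If $g\ne0$ and $\sigma_C(g)=h(g)$, we call $g$ a *contact direction* and $F_C(g)$ a *contact face* of $C$. Following [11], put

$$M^*(C)=\operatorname{cl}\operatorname{co}\{v\mid v\text{ lies in a contact face of }C\},$$

$$\tilde M^*(C)=\operatorname{cl}\operatorname{co}\{v\mid \{v\}\text{ is a contact face of }C\}.$$

Every set of a minimal exhauster satisfies $M^*(C)=C$ [11, Theorem 2.12], and a set with $\tilde M^*(C)=C$ cannot be replaced by a smaller one [11, Theorem 3.1]. Remark 3.3 of [11] asks whether the latter condition is also necessary.

Grzybowski, Pallaschke and Urbański [8] later gave a criterion for the minimality of finite exhausters in terms of shadowing sets, and showed that minimal exhausters need not be unique. Reduction of infinite families is treated in [7]. Abbasov [1] proposed geometric tests and reduction procedures, and Tozkan [13] studied minimality by inclusion in the plane. Gorokhovik [6] studied the existence of minimal sublinear majorants and representations by them. To our knowledge, the question from [11] has remained open.

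We first give an exact condition for minimality, which implies both theorems quoted above. Our main result answers the question. For a set $C$ with more than one point in a **finite** exhauster, the equality $\tilde M^*(C)=C$ is necessary and sufficient for the minimality of $C$ in each of the following cases:

- $n\le3$;
- the exhauster has at most two sets;
- $C$ is a polytope;
- all the sets of the exhauster are semialgebraic.

In these cases $M^*(C)$ can therefore be replaced by the smaller set $\tilde M^*(C)$ in [11, Theorem 2.12]. The bounds on the dimension and on the number of sets are sharp, and finiteness cannot be dropped. For an arbitrary finite exhauster the condition becomes exact once one-point contact faces are replaced by arbitrarily small ones.

We write $S_1^n$ for the unit sphere, $B(v,r)$ for an open ball, and ext, ri, rbd for the set of extreme points, the relative interior and the relative boundary. The following facts about a compact convex set $C$ are used without comment (see [10, Sections 18, 24, 25]). We have $C=\operatorname{co}\operatorname{ext}C$, and $C=\operatorname{co}Z$ implies $\operatorname{ext}C\subset Z$. Extreme points of a face are extreme in $C$, and exposed points are dense in $\operatorname{ext}C$. The map $F_C$ has a closed graph, so $\{g\mid F_C(g)\subset U\}$ is open for open $U$. The face $F_C(g)$ is a singleton for a dense set of $g$. We also use that $\operatorname{ext}C$ is a $G_\delta$ set, so that Baire's theorem holds in its relatively open subsets.

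Section 2 deals with arbitrary exhausters and Section 3 with finite ones. The main result and its sharpness are proved in Section 4. Section 5 is a summary.

## 2. Necessary and sufficient conditions for the minimality of exhausters

We use the notions of minimality from [11].

**Definition 2.1.** An upper exhauster $E^*$ of $h$ is *minimal* if it is the only upper exhauster of $h$ each of whose sets is contained in a set of $E^*$. A set $C\in E^*$ is *minimal* if there is no nonempty compact convex $C'\subsetneq C$ for which $(E^*\setminus\{C\})\cup\{C'\}$ is an upper exhauster of $h$. The definitions for lower exhausters are the same.

Note that $C'\subset C$ can replace $C$ exactly when $\sigma_{C'}\ge h$. For $C\in E^*$ and $g\neq0$ define the *slice*

$$s_C(g)=\{v\in C\mid (v,g)\ge h(g)\}.$$

It contains $F_C(g)$, and it equals $F_C(g)$ if $g$ is a contact direction. Put

$$N^*(C)=\operatorname{co}\{v\in C\mid\text{every neighbourhood of }v\text{ contains a slice of }C\},$$

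$$\hat M^*(C)=\operatorname{co}\{v\in C\mid\text{every neighbourhood of }v\text{ contains a contact face of }C\}.$$

The sets in braces are closed, so both hulls are compact.

**Lemma 2.2.** *If $C\in E^*$ has more than one point, then*

$$\tilde M^*(C)\subset\hat M^*(C)\subset N^*(C)\subset M^*(C).$$

**Proof.** Only the last inclusion needs a proof. Let $s_C(g_k)\subset B(v,1/k)$, where $g_k\in S_1^n$, and assume that $g_k\to g$. Then $v\in F_C(g)$. A point $w\in C\setminus\{v\}$ lies outside $s_C(g_k)$ for large $k$. Since $h$ is upper semicontinuous,

$$h(g)\ge\limsup_{k\to\infty} h(g_k)\ge(w,g).$$

Letting $w\to v$, we get $h(g)\ge\sigma_C(g)$. Hence $v$ lies in a contact face. □

**Theorem 2.3.** *Let $E^*$ be an upper exhauster of a p.h. function $h$ and let $C\in E^*$. The following are equivalent:*

(i) *$C$ is minimal;*

(ii) *every open set that meets $\operatorname{ext}C$ contains a slice of $C$;*

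(iii) *$N^*(C)=C$.*

**Proof.** A nonempty compact convex set $C'\subset C$ satisfies $\sigma_{C'}\ge h$ if and only if it meets every slice of $C$.

Assume (i), and let an open set $U$ contain $v\in\operatorname{ext}C$. The set $C'=\operatorname{co}(C\setminus U)$ is compact, possibly empty, and does not contain $v$. Hence it misses some slice, and this slice lies in $U$. This proves (ii), which clearly implies (iii).

Finally, a closed convex set meeting every slice contains $N^*(C)$. So (iii) implies (i). □

To pass from sets to exhausters we add the elementary condition that no set can be discarded (compare [13, Theorem 1]). As usual, $\inf\emptyset=+\infty$.

**Theorem 2.4.** *An upper exhauster $E^*$ is minimal if and only if every $C\in E^*$ satisfies $N^*(C)=C$ and*

$$\exists g\in R^n\setminus\{0\}:\quad \sigma_C(g)<\inf_{C'\in E^*\setminus\{C\}}\sigma_{C'}(g).\tag{1}$$

**Proof.** If (1) fails, $C$ can be discarded. If $N^*(C)\ne C$, it can be replaced by a smaller set. In both cases $E^*$ is not minimal.

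Conversely, let both conditions hold, and let every set of an upper exhauster $\tilde E$ of $h$ be contained in a set of $E^*$. By Theorem 2.3 it coincides with that set, so $\tilde E\subset E^*$. Now (1) gives $\tilde E=E^*$. □

Theorems 2.12 and 3.1 of [11] follow from these results and Lemma 2.2. (If $C$ is a singleton satisfying (1), then $\tilde M^*(C)=M^*(C)=C$ trivially.)

We next determine the sets for which the conditions of [11] are exact in every exhauster. The following lemma will be used again in Section 4.

**Lemma 2.5.** *Let $C$ be a compact convex set, let $Y\subset S_1^n$ be closed, and let $V$ be an open set meeting $\operatorname{ext}C$. Suppose that every point of $V\cap\operatorname{ext}C$ lies in a face $F_C(g)$, $g\in Y$, with more than one point. Then there are $\delta>0$ and an open set $V'\subset V$ meeting $\operatorname{ext}C$ such that every point of $V'\cap\operatorname{ext}C$ lies in a face $F_C(g)$, $g\in Y$, of diameter at least $\delta$.*

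**Proof.** For each $k$, the points of $V\cap\operatorname{ext}C$ lying in such a face of diameter at least $1/k$ form a relatively closed set. These sets cover $V\cap\operatorname{ext}C$. By Baire's theorem one of them has an interior point relative to $\operatorname{ext}C$. □

Call $v\in\operatorname{ext}C$ *rotund* if $F_C(g)=\{v\}$ whenever $g\in S_1^n$ and $v\in F_C(g)$.

**Theorem 2.6.** *For a compact convex set $C$ with more than one point the following are equivalent:*

(i) *$C$ is the closed convex hull of its rotund points;*

(ii) *in every upper exhauster containing $C$, the equality $M^*(C)=C$ implies that $C$ is minimal;*

(iii) *in every upper exhauster containing $C$, the minimality of $C$ implies $\tilde M^*(C)=C$.*

**Proof.** Assume (i), and let $M^*(C)=C$. The unit contact directions form a closed set, since $h$ is upper semicontinuous. So the union of the contact faces is compact, and hence contains $\operatorname{ext}C$. Every rotund point is then a one-point contact face, and $\tilde M^*(C)=C$. Now (ii) and (iii) follow from Lemma 2.2 and Theorem 2.3.

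Suppose that (i) fails. Then some extreme point has a neighbourhood without rotund points. By Lemma 2.5 there is a small ball $U$ meeting $\operatorname{ext}C$ such that each extreme point in $U$ lies in a face $F_C(g)\not\subset U$, $g\in S_1^n$. The same is obviously true of extreme points outside $U$. Put

$$C'=\operatorname{co}(C\setminus U)\subsetneq C,\qquad\gamma=\sigma_C-\sigma_{C'}\ge0 .$$

We have $\gamma(g)=0$ if and only if $F_C(g)$ meets $C'$. Thus every extreme point of $C$ lies in a face $F_C(g)$ with $g\in S_1^n$ and $\gamma(g)=0$. In the exhauster $\{C,C'\}$ we therefore have $M^*(C)=C$, although $C$ is not minimal. So (ii) fails.

Now put $h(g)=\sigma_C(g)-\gamma(g)^2/\|g\|$ and $h(0)=0$. By a theorem of Demyanov and Rubinov, every real-valued upper semicontinuous p.h. function on $R^n$ has an upper exhauster (see [6]). Take one for $h$ and add $C$ to it. Every contact face of $C$ meets $C'$, so $\tilde M^*(C)\subset C'$.

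It remains to show that $C$ is minimal. Let $F_C(a)=\{u\}$, and choose $g_0\in S_1^n$ with $u\in F_C(g_0)$ and $\gamma(g_0)=0$. For small $t>0$, $g_t=g_0+ta$ and $w\in s_C(g_t)$ we have

$$0\le t(u-w,a)\le(u-w,g_t)\le\sigma_C(g_t)-h(g_t)=O(t^2).$$

Hence these slices shrink to $u$ as $t\downarrow0$. So $N^*(C)$ contains all exposed points, $C$ is minimal, and (iii) fails. □

The condition $\tilde M^*(C)=C$ can fail even in a minimal exhauster consisting of polytopes in the plane.

**Example 2.7.** Let $E^*=\{C,C_2,C_3,\dots\}$, where

$$C=\operatorname{co}\{(0,0),(1,0),(0,-2)\},\qquad C_k=\operatorname{co}\{u,v_k\},$$

$$u=(-1,-1),\qquad v_k=(1-2/k,\ 1/k^2).$$

For $g_k=(1/k,1)$ we have

$$\sigma_C(g_k)=\frac1k,\qquad\sigma_{C_j}(g_k)=(v_j,g_k)=\frac1k-\frac1{k^2}+\Big(\frac1j-\frac1k\Big)^2 .$$

So $C_k$ satisfies (1) and has the contact face $\{v_k\}$. The direction $(0,-1)$ gives it the contact face $\{u\}$.

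The directions $(-2,1)$ and $(-2,-1)$ show that $C$ satisfies (1) and has the contact faces $\{(0,0)\}$ and $\{(0,-2)\}$. Points of $s_C(g_k)$ have first coordinate at least $1-1/k$, so these slices shrink to $(1,0)$. By Theorem 2.4, $E^*$ is minimal.

However, a direction exposing $(1,0)$ is a positive multiple of $g=(1,t)$ with $t>-1/2$, and for large $k$

$$\sigma_{C_k}(g)=\max\{-1-t,\ 1-2/k+t/k^2\}<1=\sigma_C(g).$$

Hence $\{(1,0)\}$ is not a contact face, and $\tilde M^*(C)=\hat M^*(C)\ne C$. □

## 3. Conditions for the minimality of sets in a finite exhauster

From here through Theorem 4.3, $E^*=\{C,C_1,\dots,C_l\}$ is a finite upper exhauster of $h$, and $C$ has more than one point. We write

$$F=F_C,\qquad f_i=\sigma_{C_i}-\sigma_C,\qquad C_I=\operatorname{co}\bigcup_{i\in I}C_i\quad(I\subset 1:l),$$

with $C_\emptyset=\emptyset$. A vector $g\ne0$ is a contact direction of $C$ if and only if $f_i(g)\ge0$ for all $i$.

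We shall show that a small slice can be tilted until it becomes a small contact face. This needs two lemmas.

**Lemma 3.1.** *Let $W$ be an open set meeting $\operatorname{ext}C$. There exist a ball $U=B(v,R)\subset W$ with $v\in\operatorname{ext}C$ and $C\not\subset U$, a number $\rho>0$ and a family $\mathcal N$ of subsets of $1:l$ such that, with $G=\{g\mid F(g)\subset U\}$:*

(a) *$U\cap C_I=\emptyset$ for $I\in\mathcal N$, and $U\cap\operatorname{ext}C\subset C_I$ for $I\notin\mathcal N$;*

(b) *if $g\in G$ and $f_i(g)<0$ for all $i\in I$, then $I\in\mathcal N$;*

(c) *for each nonempty $I\in\mathcal N$ there is $z_I\in S_1^n$ such that*

$$f_i(g-tz_I)\ge f_i(g)+\rho t\quad\text{whenever } i\in I,\ t>0,\ g-tz_I\in G.$$

**Proof.** Put $\mathcal N(u)=\{I\mid u\notin C_I\}$. Choose $v\in W\cap\operatorname{ext}C$ for which $\mathcal N(v)$ has the largest cardinality, and let $\mathcal N=\mathcal N(v)$. Separate $v$ strictly from each nonempty $C_I$, $I\in\mathcal N$. As there are finitely many of them, we obtain unit vectors $z_I$, a number $\rho>0$ and a ball $U=B(v,R)\subset W$, $C\not\subset U$, such that

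$$(u,z_I)\ge\sigma_{C_i}(z_I)+\rho\qquad\forall u\in U,\ I\in\mathcal N,\ i\in I.\tag{2}$$

Thus $\mathcal N(u)\supset\mathcal N$ for $u\in U$. For extreme $u$ equality holds by the choice of $v$. This proves (a).

In (b), take an extreme point $u$ of $F(g)$. Then $u\in U\cap\operatorname{ext}C$ and $(u,g)>\sigma_{C_i}(g)$ for $i\in I$. So $u\notin C_I$, and $I\in\mathcal N$.

In (c), take $u\in F(g-tz_I)\subset U$. Then

$$\sigma_C(g-tz_I)\le\sigma_C(g)-t(u,z_I),\qquad\sigma_{C_i}(g-tz_I)\ge\sigma_{C_i}(g)-t\sigma_{C_i}(z_I).$$

Subtract the first inequality from the second and apply (2). □

Note that $G$ is open and $0\notin G$. The next lemma uses the slope argument familiar from the theory of error bounds (see [9]).

**Lemma 3.2.** *In the setting of Lemma 3.1, let $\psi=\min_{i\in J}(f_i-\eta_i)$, where $\emptyset\ne J\subset1:l$ and $\eta_i\in R$. Let $D\subset G$ be a closed ball with centre $g_0$ and radius $r>0$, and let $\psi(g_0)>-\rho r$. Suppose that at every $g\in D$ with $\psi(g)<0$ the set of indices attaining the minimum belongs to $\mathcal N$. Then $\psi(g)\ge0$ for some $g\in D$.*

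**Proof.** Choose $\rho'\in(0,\rho)$ with $\psi(g_0)>-\rho'r$. Let $g$ maximize $\psi(g)-\rho'\|g-g_0\|$ over $D$, and assume that $\psi(g)<0$. Then

$$-\rho'\|g-g_0\|>\psi(g)-\rho'\|g-g_0\|\ge\psi(g_0)>-\rho'r,$$

so $g$ is interior to $D$. Let $I\in\mathcal N$ be the set of indices attaining the minimum at $g$. By Lemma 3.1(c) for $i\in I$, and by continuity for the other indices, $\psi(g-tz_I)\ge\psi(g)+\rho t$ for small $t>0$. Since $\rho>\rho'$, this contradicts the choice of $g$. □

**Theorem 3.3.** *Let $C$ be a set with more than one point in a finite upper exhauster. The following are equivalent:*

(i) *$C$ is minimal;*

(ii) *every open set that meets $\operatorname{ext}C$ contains a contact face of $C$;*

(iii) *$\hat M^*(C)=C$.*

**Proof.** Clearly (ii) implies (iii), and (iii) implies (i) by Lemma 2.2 and Theorem 2.3.

Assume (i), let $W$ be an open set meeting $\operatorname{ext}C$, and apply Lemma 3.1. Fix $0<\varepsilon<\min\{R/3,\rho/2\}$. By Theorem 2.3 there is $g_0\neq 0$ with $s_C(g_0)\subset B(v,\varepsilon)$. Put $d=\sigma_C(g_0)-h(g_0)$. If $d=0$, this slice is the required contact face.

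Let $d>0$. Put $r=d/(2\varepsilon)$ and take $u\in F(g_0)\subset B(v,\varepsilon)$. If $w\in C\setminus U$, then $\|w-u\|>2\varepsilon$. The point $u+2\varepsilon(w-u)/\|w-u\|$ belongs to $C$ but not to $B(v,\varepsilon)$, so it is not in $s_C(g_0)$. This means that

$$(w-u,g_0)<-r\|w-u\|.$$

Consequently $(w-u,g)<0$, and so $w\notin F(g)$, whenever $\|g-g_0\|\le r$. Thus the closed ball with centre $g_0$ and radius $r$ lies in $G$.

For $\psi=\min_{i\in1:l}f_i$ we have $\psi(g_0)=-d=-2\varepsilon r>-\rho r$. The remaining hypothesis of Lemma 3.2 holds by Lemma 3.1(b). We obtain $g\in G$ with $\psi(g)\ge0$, and $F(g)\subset W$ is a contact face. □

## 4. Necessity of the condition $\tilde M^*(C)=C$ in a finite exhauster

It remains to decide whether the small contact faces of Theorem 3.3 can be chosen to be points. We first describe what happens when they cannot.

**Lemma 4.1.** *Let $C$ be minimal, and let $W$ be an open set that meets $\operatorname{ext}C$ and contains no one-point contact face of $C$. Then there are an open ball $V\subset W$ and index sets $J\subset I_0\subset1:l$, $|J|\ge2$, such that the sets*

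$$X=V\cap\operatorname{ext}C,$$

$$Y=\{g\mid F(g)\subset V;\ f_i(g)=0\ \ \forall i\in J;\ f_i(g)>0\ \ \forall i\in I_0\setminus J\}$$

*are nonempty and have the following properties.*

(a) *Every $g\in Y$ is a contact direction, and every open set meeting $X$ contains $F(g)$ for some $g\in Y$.*

(b) *$V\cap C_i=\emptyset$ for $i\in J$, and every $v\in X$ can be written as*

$$v=\sum_{i\in J}\lambda_iw_i,\qquad w_i\in C_i,\quad\lambda_i>0,\quad\sum_{i\in J}\lambda_i=1.\tag{3}$$

(c) *If $g_1,\dots,g_p\in Y$ and $F(g_1)\cap\dots\cap F(g_p)$ meets $X$, then this intersection is a contact face.*

**Proof.** Apply Lemma 3.1 and put $I_0=\{i\mid\{i\}\in\mathcal N\}$. By part (b) of that lemma, $f_i\ge0$ on $G$ for $i\notin I_0$. So $g\in G$ is a contact direction if and only if $f_i(g)\ge0$ for all $i\in I_0$. For such $g$ put $I(g)=\{i\in I_0\mid f_i(g)=0\}$. For an open set $V\subset U$ meeting $\operatorname{ext}C$ put

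$$\mathcal J(V)=\{I(g)\mid g\text{ is a contact direction},\ F(g)\subset V\}.$$

This family is nonempty by Theorem 3.3, and it can only decrease when $V$ decreases. Choose $V$ for which it has the least cardinality. Then $\mathcal J(V')=\mathcal J(V)$ for every open $V'\subset V$ meeting $\operatorname{ext}C$. In particular, we may take $V$ to be a ball.

Let $J$ be a member of $\mathcal J(V)$ that is minimal by inclusion. Then (a) holds. If $J$ were empty, $Y$ would be open and would contain a direction with a one-point face, contrary to the assumption on $W$. So $J\ne\emptyset$.

We claim that

$$\forall j\in J\ \ \exists I\subset J\setminus\{j\}:\qquad I\in\mathcal N,\quad I\cup\{j\}\notin\mathcal N.\tag{4}$$

Assume that this fails for some $j$. Take $g_0\in Y$ and a closed ball $D$ with centre $g_0$ and radius $r>0$ on which $F(g)\subset V$ and $f_i(g)>0$ for all $i\in I_0\setminus J$. Put $\eta_j=\rho r/2$, $\eta_i=0$ for $i\ne j$, and $\psi=\min_{i\in J}(f_i-\eta_i)$. Then $\psi(g_0)=-\rho r/2$.

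Let $g\in D$, $\psi(g)<0$, and let $I$ be the set of indices attaining the minimum. By Lemma 3.1(b) we have $I\setminus\{j\}\in\mathcal N$. Since (4) fails for $j$, also $I\in\mathcal N$. So Lemma 3.2 applies and yields $g\in D$ with $\psi(g)\ge0$. This is a contact direction with $F(g)\subset V$ and $I(g)\subset J\setminus\{j\}$, which contradicts the choice of $J$. Hence (4) holds.

Let $v\in X$ and $j\in J$. By (4) and Lemma 3.1(a), $v\in C_{I\cup\{j\}}\setminus C_I$ for some $I\subset J\setminus\{j\}$. So $v$ is a convex combination of points of the sets $C_i$, $i\in J$, in which $C_j$ has positive weight. Averaging these combinations over $j$ and using the convexity of each $C_i$, we get (3). Since $J\subset I_0$, we have $V\cap C_i=\emptyset$ for $i\in J$. This proves (b) and shows that $|J|\ge2$.

To prove (c), let $v\in X$ belong to every $F(g_k)$, and put $g=g_1+t(g_2+\dots+g_p)$ with $t>0$. Then $F(g)=\bigcap_kF(g_k)\subset V$, so $g\in G$. Write $v$ as in (3). For $i\in J$ and every $k$,

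$$(w_i,g_k)\le\sigma_{C_i}(g_k)=\sigma_C(g_k)=(v,g_k).$$

All $\lambda_i$ are positive, so these inequalities are equalities. Hence

$$\sigma_{C_i}(g)\ge(w_i,g)=(v,g)=\sigma_C(g)\qquad\forall i\in J .$$

For small $t$ we also have $f_i(g)>0$ for $i\in I_0\setminus J$. Thus $g$ is a contact direction. □

**Lemma 4.2.** *The hypotheses of Lemma 4.1 cannot be satisfied if $n\le3$.*

**Proof.** Suppose they are satisfied. In this proof (a) and (b) refer to Lemma 4.1. Put $A=\operatorname{co}(C\cup C_J)$ and $\bar Y=\operatorname{cl}(Y\cap S_1^n)$. Every $g\in\bar Y$ is a contact direction with $f_i(g)=0$ for $i\in J$. Hence

$$\sigma_A(g)=\sigma_C(g),\qquad F(g)=C\cap F_A(g)\qquad\forall g\in\bar Y.\tag{5}$$

By (a) and compactness, every point of $X$ lies in a face $F(g)$ with $g\in\bar Y$. By the assumption on $W$, this face is not a singleton.

The set $X$ has no isolated points. Indeed, by (a), a small neighbourhood of an isolated point would contain a contact face with only one extreme point. By (b), no point of $X$ is extreme in $A$. Also $X\subset\operatorname{rbd}A$ by (a) and (5), because $F(g)\ne C$, and so $F_A(g)\ne A$, for $g\in Y$.

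We shall use the following observation twice.

(∗) *Let $P$ be a compact convex set of dimension at most two. A sequence of distinct points of $X\cap\operatorname{rbd}P$ cannot converge to a point that is not extreme in $P$.*

Indeed, such a limit is interior to an edge of $P$, and all nearby points of $\operatorname{rbd}P$ lie on this edge. But a line contains at most two extreme points of $C$.

If $\dim A\le2$, then (∗) with $P=A$ gives a contradiction. So $\dim A=n=3$.

Apply Lemma 2.5 to $V$ and $\bar Y$, obtaining $V'$ and $\delta$. By (a) there is $g_0\in\bar Y$ with $F(g_0)\subset V'$ and $\operatorname{diam}F(g_0)<\delta/2$. Let $v_0$ be an extreme point of $F(g_0)$, and choose distinct points $v_k\in X\cap V'$, $k\geq 1$, with $v_k\to v_0$. There are $g_k\in\bar Y$ and points $u_k$ such that

$$v_k,u_k\in F(g_k),\qquad\operatorname{diam}F(g_k)\ge\delta,\qquad\|u_k-v_k\|\ge\delta/2 .$$

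Write $v_k=\sum_{i\in J}\lambda_{ik}w_{ik}$ as in (3). Since $v_k\in F_A(g_k)$, all $w_{ik}$ lie in $F_A(g_k)$. Passing to a subsequence, assume that

$$g_k\to g_*,\qquad u_k\to u,\qquad\lambda_{ik}\to\lambda_i,\qquad w_{ik}\to w_i .$$

We have $v_0\in F(g_*)$ and $\operatorname{diam}F(g_*)\ge\delta$, so $g_*\ne g_0$. Also $g_*\ne-g_0$, since $A$ has interior points. The supporting planes of $A$ with normals $g_0$ and $g_*$ therefore meet in a line $L$ through $v_0$.

Fix $i$ with $\lambda_i>0$. As $v_0=\sum_{j\in J}\lambda_jw_j$, the point $w_i$ lies in both planes, so $w_i\in L$. Moreover $w_i\ne v_0$, because $V\cap C_i=\emptyset$. On the other hand $u\notin L$, because $C\cap L\subset F(g_0)$ and $\|u-v_0\|\ge\delta/2$. Hence the triangles

$$\operatorname{co}\{v_k,w_{ik},u_k\}\subset F_A(g_k)$$

converge to a nondegenerate triangle. So for large $k$ the areas of the faces $F_A(g_k)$ are bounded away from zero. The boundary of $A$ has finite area, and distinct two-dimensional faces have disjoint relative interiors. Thus only finitely many of these faces are distinct. Consequently $g_k=g_*$ for large $k$, and $P=F_A(g_*)$ is a two-dimensional face containing these $v_k$.

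Suppose that $v_k\in\operatorname{ri}P$. Choose an open neighbourhood $O$ of $v_k$, of diameter less than $\delta$, in which all boundary points of $A$ belong to $\operatorname{ri}P$. By (a) there is $g\in\bar Y$ with $F(g)\subset O$. By (5) the face $F_A(g)$ meets $\operatorname{ri}P$, so $g=g_*$. This is impossible, since $\operatorname{diam}F(g_*)\ge\delta$.

Hence $v_k\in\operatorname{rbd}P$ for large $k$. The limit $v_0$ is not extreme in $A$, and therefore not in $P$. This contradicts (∗). □

We can now prove the main result.

**Theorem 4.3.** *Let $E^*$ be a finite upper exhauster of a p.h. function $h:R^n\to R$, and let $C\in E^*$ have more than one point. Assume at least one of the following:*

(i) *$n\le3$;*

(ii) *$E^*$ has at most two sets;*

(iii) *$C$ is a polytope;*

(iv) *all the sets of $E^*$ are semialgebraic.*

*Then $C$ is minimal if and only if $\tilde M^*(C)=C$.*

**Proof.** Sufficiency is [11, Theorem 3.1], and it also follows from Lemma 2.2 and Theorem 2.3. Let $C$ be minimal and assume that $\tilde M^*(C)\ne C$. The open set $W=R^n\setminus\tilde M^*(C)$ meets $\operatorname{ext}C$ and contains no one-point contact face, so Lemma 4.1 applies.

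Case (i) is excluded by Lemma 4.2, and case (ii) by the inequality $|J|\ge2$. In case (iii), the only face of $C$ in a small neighbourhood of a vertex is the vertex itself. By Theorem 3.3 every vertex is then a contact face, a contradiction.

Consider case (iv). Put

$$X_k=\{v\in X\mid\exists g\in Y:\ v\in F(g),\ \operatorname{diam}F(g)<1/k\}.$$

By Lemma 4.1(a), $X_k$ is dense in $X$. By the Tarski–Seidenberg theorem, sets defined from semialgebraic sets by first-order formulas are semialgebraic [2, Section 2.2]. Hence $X\setminus X_k$ is semialgebraic, and so is a finite union of locally closed sets. Each of these has empty interior in $X$ and, being locally closed, is nowhere dense in $X$. By Baire's theorem there is a point $v\in\bigcap_kX_k$.

Choose $g_k\in Y$ with $v\in F(g_k)$ and $\operatorname{diam}F(g_k)<1/k$. The sets $F(g_1)\cap\dots\cap F(g_p)$ form a decreasing sequence of faces of $C$ with intersection $\{v\}$. Each strict decrease lowers the dimension, so one of these faces equals $\{v\}$. By Lemma 4.1(c) it is a contact face, which contradicts $v\in W$. □

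**Theorem 4.4.** *Let $E^*$ be a finite upper exhauster in $R^n$. Suppose that $n\le3$, or that $E^*$ has at most two sets, or that all its sets are semialgebraic. Then $E^*$ is minimal if and only if every $C\in E^*$ satisfies (1) and $\tilde M^*(C)=C$.*

**Proof.** For sets with more than one point, combine Theorems 2.3, 2.4 and 4.3. A singleton satisfying (1) is its own contact face. □

**Remark 4.5.** A family is a lower exhauster of $h$ if and only if it is an upper exhauster of $g\mapsto-h(-g)$. This correspondence preserves minimality and turns the sets $M_*(C)$, $\tilde M_*(C)$ of [11] into $M^*(C)$, $\tilde M^*(C)$. So all our results have symmetric versions for lower exhausters.

Example 2.7 shows that finiteness is essential in Theorem 4.3. To show that (i) and (ii) are sharp, we use a body in $R^3$ with very few exposed points on a part of its boundary. This phenomenon is known from Corson's example [3]. Our body is built from the Takagi function

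$$T(t)=\sum_{j=0}^\infty2^{-j}\operatorname{dist}(2^jt,\mathbb Z),\qquad t\in[0,1].$$

It is continuous, $0\le T\le1$, and $T(0)=0$. The next lemma is a special case of a result of Góra and Stern [5]. We include the short proof.

**Lemma 4.6.** *If $Q(t)=\alpha t+\beta t^2-T(t)$ attains its maximum over $[0,1]$ at $t_0$, then $t_0$ is a dyadic rational.*

**Proof.** Otherwise, let $t_-<t_0<t_+$ be consecutive multiples of $2^{-k}$. Write $t_0=\lambda t_-+(1-\lambda)t_+$ and $d=\min\{t_0-t_-,\,t_+-t_0\}>0$. The terms of $T$ with $j<k$ are affine on $[t_-,t_+]$. Those with $j\ge k$ are nonnegative and vanish at $t_\pm$, and the term with $j=k$ equals $d$ at $t_0$. Hence

$$Q(t_0)-\lambda Q(t_-)-(1-\lambda)Q(t_+)\le|\beta|2^{-k}d-d .$$

This is negative for large $k$, a contradiction. □

**Theorem 4.7.** *For every $n\ge4$ there is a minimal upper exhauster $\{C,C_1,C_2\}$ in $R^n$ with $\tilde M^*(C)\ne C$.*

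**Proof.** It suffices to consider $n=4$, since embedding the sets in $R^4\times\{0\}\subset R^n$ preserves both properties. Enumerate the dyadic rationals of $(0,1)$ as $r_1,r_2,\dots$ and put

$$\varphi_-(t)=1+\sum_{r_k<t}2^{-k},\qquad\varphi_+(t)=1+\sum_{r_k\le t}2^{-k},\qquad t\in[0,1].$$

These functions take values in $[1,2]$ and differ exactly at the points $r_k$. The union of their graphs is compact, and it is the closure of its part over the non-dyadic $t$. In $R^3$ consider the points

$$a(t)=(t,t^2,2-T(t)),\qquad b(t)=(t,t^2,0),\qquad c=(1/2,1/3,-1),$$

where $t\in[0,1]$, and let $K$ be their convex hull. In $R^4$ define

$$\begin{aligned}
C&=\operatorname{co}\{(a(t),\varphi_\pm(t)),\ (b(t),0),\ (c,1)\mid t\in[0,1]\},\\
C_1&=\operatorname{co}\{(a(t),3),\ (b(t),0),\ (c,0)\mid t\in[0,1]\},\\
C_2&=\operatorname{co}\{(a(t),0),\ (b(t),0),\ (c,0)\mid t\in[0,1]\}.
\end{aligned}$$

We call the listed points *generators*. In each case they form a compact set. Let $h=\min\{\sigma_C,\sigma_{C_1},\sigma_{C_2}\}$.

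*The exhauster is minimal.* The point $c$ is extreme in $K$, being its only lowest point. The function $2tx_1-x_2$ equals $t^2-(t-t')^2$ at $a(t')$ and $b(t')$, and equals $t-1/3<t^2$ at $c$. So the segment $[b(t),a(t)]$ is a face of $K$, and its endpoints are extreme.

All three sets project onto $K$, hence $h(y,0)=\sigma_K(y)$ for $y\in R^3$. A compact convex $C'\subset C$ with $\sigma_{C'}\ge h$ must therefore project onto $K$. A point of $C$ over an extreme point of $K$ is a convex combination of generators over that same point. So $C$ has only one point over $c$, over each $b(t)$, and over each $a(t)$ with non-dyadic $t$. All these points belong to $C'$. They are dense among the generators, so $C'=C$. The same argument shows that $C_1$ and $C_2$ are minimal.

Condition (1) holds for all three sets, as the following values show.

| $g$ | $\sigma_C(g)$ | $\sigma_{C_1}(g)$ | $\sigma_{C_2}(g)$ |
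|---|---|---|---|
| $(0,0,-1,-1)$ | $0$ | $1$ | $1$ |
| $(0,0,2,-1)$ | $\ge3$ | $1$ | $4$ |
| $(0,0,1,1)$ | $\ge3$ | $5$ | $2$ |

By Theorems 2.3 and 2.4 the exhauster is minimal.

*No generator $u=(a(t_0),\varphi_\pm(t_0))$ with $0<t_0<1$ forms a contact face of $C$.* Let $F_C(g)=\{u\}$, where $g=(y_1,y_2,y_3,\tau)$. Comparing $u$ with the points $(b(t),0)$, we get

$$\mu:=\max_{t\in[0,1]}(y_1t+y_2t^2)<\sigma_C(g),\qquad y_3(2-T(t_0))+\tau\varphi_\pm(t_0)>0.\tag{6}$$

In particular $y_3>0$ if $\tau\le0$. By the *value* of a point we mean its inner product with $g$.

Suppose that $\tau=0$. Then $t_0$ maximizes $(y_1t+y_2t^2)/y_3-T(t)$, so it is dyadic by Lemma 4.6. The two distinct points $(a(t_0),\varphi_\pm(t_0))$ both belong to $F_C(g)$, which is impossible.

Let $\tau>0$. The generators $(a(t),0)$ and $(c,0)$ of $C_2$ have smaller values than the points $(a(t),\varphi_+(t))$ and $(c,1)$ of $C$, respectively. The remaining generators have values at most $\mu$. By (6) and compactness, $\sigma_{C_2}(g)<\sigma_C(g)$.

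Let $\tau<0$. The generators $(a(t),3)$ of $C_1$ have smaller values than the points $(a(t),\varphi_+(t))$ of $C$, and the generators $(b(t),0)$ have values at most $\mu$. The value of $(c,0)$ is

$$\int_0^1(y_1t+y_2t^2)\,dt-y_3<\mu .$$

Hence $\sigma_{C_1}(g)<\sigma_C(g)$.

Thus $g$ is not a contact direction. Every one-point face of $C$ is a generator, so the projection of $\tilde M^*(C)$ lies in the compact set $\operatorname{co}\{a(0),a(1),b(t),c\mid t\in[0,1]\}$. This set does not contain the extreme point $a(1/2)$ of $K$. Therefore $\tilde M^*(C)\ne C$. □

## 5. Summary

A set $C$ with more than one point in an upper exhauster is minimal exactly when $N^*(C)=C$. If the exhauster is finite, this is equivalent to $\hat M^*(C)=C$. If in addition $n\le3$, or there are at most two sets, or $C$ is a polytope, or all the sets are semialgebraic, it is equivalent to $\tilde M^*(C)=C$. In particular, the equality $\tilde M^*(C)=C$ holds for every set of every finite minimal exhauster in $R^n$ if and only if $n\le3$.

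We do not know whether it is enough in Theorem 4.3(iv) to assume that $C$ alone is semialgebraic. We have also not addressed the problem of describing the functions that possess a minimal exhauster.
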